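# ON THE GROWTH OF LOG-CONCAVE RANDOM KNAPSACKS WITH ANY NUMBER OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A knapsack with finitely or infinitely many constraints is to be filled from $n$ independent, identically distributed objects with values in $[0,1]$. We assume that the weights and value of an object are jointly log-concave or, more generally, that the weights are convex functions and the value a concave function of a log-concave vector. We show that a first-moment count of feasible packings determines the expected optimal value, up to universal multiplicative and additive constants. When the growth is unbounded and slowly varying in $n$, this count gives the exact asymptotic value, even where the linear relaxation is wrong by an arbitrarily large factor. The proof rests on a dimension-free threshold theorem for permutation-invariant convex sets.

## 1 INTRODUCTION

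With $m$ constraints, where $1\le m\le\infty$, the random 0–1 knapsack problem is

$$
\begin{aligned}
V_n=\ \max\ &\sum_{j=1}^n X_j\delta_j\\
\text{subject to}\ &\sum_{j=1}^n W_{ij}\delta_j\le 1\ \text{ for every constraint } i,\qquad \delta_j\in\{0,1\}.
\end{aligned}\tag{1.1}
$$

The objects $(W_{1j},W_{2j},\dots;X_j)$ are independent copies of one random object $(W_1,W_2,\dots;X)$, with weights $W_i\ge0$ and value $0\le X\le1$. A set of objects *fits* if it satisfies every constraint. We ask how the growth of $V_n$ depends on the joint distribution when the constraints may be arbitrarily numerous and dependent.

Let $q(k,b)$ be the probability that $k$ given objects fit and have total value at least $b$. Define the *first-moment value*

$$
v(n)=\max\Big\{b\ge0:\ \binom nk q(k,b)\ge1\ \text{ for some }1\le k\le n\Big\},\tag{1.2}
$$

with $v(n)=0$ if there is no such $b$. A union bound shows that $v$ is essentially an upper bound for $V$. We prove the converse under a log-concavity assumption, (A1) below: with high probability, $C(\varepsilon)n$ objects achieve the value $(1-\varepsilon)v(n)-1$. The constant depends only on $\varepsilon$ and the desired probability, and not on $m$ or the distribution. Under (A1), therefore, $E(V_n)+1$ is always of the order of $v(n)+1$, and $V_n\sim v(n)$ whenever either $v(n)$ or $E(V_n)$ is unbounded and slowly varying.

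Frieze and Clarke (1984) found the asymptotic value for one constraint and uniform data. Mamer and Schilling (1988) did so for one constraint and a wide class of joint distributions. Their answer is the value of the linear relaxation

$$
\Phi_n=\sup\{nE(X\psi):\ nE(W_i\psi)\le1\text{ for all }i\},\tag{1.3}
$$

where $\psi$ ranges over $[0,1]$-valued functions of the object. Schilling (1990, 1994) treated fixed $m$, and the second of these papers also gives bounds for a particular model in which $m$ grows with $n$. Meanti, Rinnooy Kan, Stougie and Vercellis (1990) studied capacities proportional to $n$. With many constraints, (1.3) can cease to be the right answer, and (1.2) is our replacement for it.

First moments are known to be sharp in some integer programs with independent constraints, by explicit second-moment calculations; see Aubin, Perkins and Zdeborová (2019) and Altschuler, Ascoli and Perkins (2026). The theory of expectation thresholds (Frankston, Kahn, Narayanan and Park (2021), Park and Pham (2024)) needs no such structure, but its answer is an optimum over all "spread" measures or all coverings. Our main step, Lemma 3, builds a spread measure from convexity alone, so that only the probabilities $q(k,b)$ are needed.

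Several tools are borrowed. We use the triangular maps of Knothe (1957), and the convexity of entropy along transport maps as in McCann (1997). Lemma 2 uses a discrete form of Föllmer's process (see Lehec (2013)). Lemma 4 is a version of the spread lemma of Alweiss, Lovett, Wu and Zhang (2021), proved by the planting method of Mossel, Niles-Weed, Sun and Zadik (2022).

Section 2 proves the theorem on convex sets (Theorem 1) and then the main result (Theorem 2). Section 3 contains examples, including two in which we find the asymptotic value and the relaxation (1.3) fails. Our proofs show that good packings exist; they give no algorithm for finding them.

## 2 RESULTS

Two simple cases show what can be hoped for. In both, $m=1$ and $X=1$.

(i) Fix an integer $R\ge2$. Let $W=0$ with probability $n^{-1-1/R}$, and $W=1$ otherwise. Then $\binom nR q(R,R)$ is at least of order $n^{1/R}$, so $v(n)\ge R$ for large $n$. Yet $n^{1+1/(2R)}$ objects will, with high probability, all have weight 1. Some regularity of the distribution is therefore needed.

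(ii) Let $W=(1-Y/L)^+$, where $Y$ is standard exponential and $L$ is large. Two objects fit exactly when $Y_1+Y_2\ge L$, which has probability $(1+L)e^{-L}$. So $v(n)\ge2$ for $n=\lceil 2e^{L/2}/\sqrt L\rceil$. But a pair that fits must have some $Y_j\ge L/2$, so $V_N=1$ with high probability whenever $N=o(n\sqrt{\log n})$. Even for a very regular distribution, we must either give up one object or enlarge the sample by a power of $\log n$.

Call a random vector *log-concave* if it has a log-concave density on some affine subspace. Our assumption is the following.

> **(A1)** For each finite $m'\le m$, the vector $(W_1,\dots,W_{m'};X)$ is distributed as $(w_1(\xi),\dots,w_{m'}(\xi);x(\xi))$. Here $\xi$ is a log-concave vector of any dimension, and on a convex set carrying $\xi$ the functions $w_i$ are convex and $x$ is concave.

This covers every log-concave joint distribution of weights and value. It also covers case (ii), and Examples 1, 2 and 4 of Mamer and Schilling (1988).

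We use two consequences of the theorem of Prékopa (1973). Marginals of a log-concave density are log-concave. Also, if $\xi$ is log-concave and $g$ is concave, then $P(g(\xi)\ge t)$ is a log-concave function of $t$.

**DEFINITIONS:** We write $Z_n\sim x_n$ if $Z_n/x_n\to1$ in probability. A nondecreasing sequence $(x_n)$ is *slowly varying* if $x_{2n}/x_n\to1$. We write $Y^+$ and $Y^-$ for positive and negative parts, and note that $E(e^{-Y})\le1$ implies $E(Y^-)\le1$.

Until Theorem 1 is proved, $\mu$ is a probability measure on $\mathbb R^d$ with log-concave density $f$, and $A\subset(\mathbb R^d)^k$ is a convex set that is invariant under permutations of the $k$ components. We assume that $A$ has positive measure and define $\lambda\ge0$ by

$$\mu^k(A)=e^{-k\lambda}.$$

Since the boundary of $A$ is null, we may take $A$ open.

The plan is to divide the total "cost" $k\lambda$ among the components, and then use convexity to make the shares nearly equal. We first recall some standard facts (see Bogachev, Kolesnikov and Medvedev (2005)). Give $\Omega=(0,1)^D$ Lebesgue measure. A Borel map $T:\Omega\to\mathbb R^D$ is *triangular* if each $T_l$ depends only on $\omega_1,\dots,\omega_l$ and is nondecreasing in $\omega_l$. Write $\partial T_l$ for $\partial T_l/\partial\omega_l$, which exists almost everywhere.

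**Lemma 1** *(i) If $T$ is triangular and $u\ge0$ is Borel, then $\int_\Omega u(T)\prod_l\partial T_l\,d\omega\le\int_{\mathbb R^D}u$.*

*(ii) Every probability density $\rho$ on $\mathbb R^D$ is the law of a triangular map $T^\rho$ such that, almost everywhere, $1/\partial T_l^\rho$ equals the conditional density $\rho(T^\rho_l\mid T^\rho_1,\dots,T^\rho_{l-1})$.*

Proof: For $D=1$, (i) holds because the integral of $T'$ over $\{\alpha<T<\beta\}$ is at most $\beta-\alpha$. In general, integrate over $\omega_D,\omega_{D-1},\dots$ in turn. For (ii), let $T_l^\rho$ be the conditional quantile function of coordinate $l$, evaluated at $\omega_l$. Composing it with the conditional distribution function gives the identity map, and we differentiate this relation. ■

If the components are revealed one after another, the last may bear most of the cost. We therefore split each component into $M$ pieces and reveal the pieces in rounds. For $z=(z_1,\dots,z_M)\in(\mathbb R^d)^M$, put

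$$\bar z=M^{-1/2}\sum_{t=1}^M z_t,\qquad F(z)=\varphi(z)\,\frac{f(\bar z)}{\varphi(\bar z)},$$

where $\varphi$ denotes the standard Gaussian density in any dimension. Under $F$, the vector $\bar z$ has law $\mu$, and the part of $z$ orthogonal to $\bar z$ is an independent standard Gaussian. Thus $F$ is a log-concave probability density.

Let $\hat A$ be the convex set of arrays $\mathbf z=(z^1,\dots,z^k)$ with $(\bar z^1,\dots,\bar z^k)\in A$, and let

$$\nu(\mathbf z)=e^{k\lambda}\,1_{\hat A}(\mathbf z)\prod_{i=1}^kF(z^i).$$

This log-concave density is invariant under permuting the components, and under permuting the pieces of any one component.

*Round $t$* consists of the pieces $z^1_t,\dots,z^k_t$. We order the pieces by round, and by $i$ within a round. For a density $\rho$, let $\rho_{t,i}$ be the conditional density of $z^i_t$ given all earlier *pieces*. Let $g_{t,i}$ be the conditional density, under $\nu$, of $z_t^i$ given all earlier *rounds*. Define

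$$L_i=\sum_{t}\log g_{t,i}-\log F(z^i),\qquad L_i^\rho=\sum_t\log\rho_{t,i}-\log F(z^i).$$

Permuting the components of $\mathbf z$ permutes the $L_i$ in the same way. The $L_i$ are $\nu$-integrable, because a log-concave density has an integrable logarithm and the law of $z^i$ is at most $e^{k\lambda}F$.

We shall use one elementary inequality. If each $u_t$ is a probability density for $z^i_t$ that depends only on earlier pieces, then integrating from the last piece to the first gives

$$E_\rho\prod_t\frac{u_t}{\rho_{t,i}}\le1.\tag{2.1}$$

**Lemma 2** *Let $\Delta=k\lambda-\sum_iL_i$. If $M$ is large enough, then under $\nu$,*

$$0\le E(\Delta)\le1,\qquad E|\Delta|\le3,\qquad E|L_1-\lambda|\le2\lambda+2.$$

Proof: On $\hat A$ we have $\Delta=\log\nu-\sum_{t,i}\log g_{t,i}$. The product of the $g_{t,i}$ has integral at most 1, so $E(e^{-\Delta})\le1$. Hence $E(\Delta)\ge0$ and $E(\Delta^-)\le1$.

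In the rest of this proof, relative entropies are taken with respect to the standard Gaussian. Consider the conditional relative entropy of the piece $z_t^i$. Call it $a_{t,i}$ when we condition on all earlier pieces, $b_t$ when we condition on all earlier rounds, and $\alpha_M$ when we condition on all other pieces. By symmetry, $b_t$ does not depend on $i$, and $\alpha_M$ depends on neither $t$ nor $i$. The chain rule gives

$$E(\Delta)=\sum_{t,i}(a_{t,i}-b_t).$$

Further conditioning can only increase a conditional relative entropy, so $a_{M,i}\le\alpha_M$. For $t<M$, exchanging pieces $t$ and $t+1$ of component $i$ shows in the same way that $a_{t,i}\le b_{t+1}$. The sum therefore telescopes, and

$$E(\Delta)\le k(\alpha_M-b_1)\le k\alpha_M.$$

We claim that $\alpha_M\to0$. The vector $y=(\bar z^1,\dots,\bar z^k)$ has law $\mu^k(\cdot\mid A)$ for every $M$. Its relative entropy $K$ is finite and equals that of $\nu$. By the chain rule, the array with $z^k_M$ deleted has relative entropy $K-\alpha_M$. That array determines

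$$y'=\Big(\bar z^1,\dots,\bar z^{k-1},\ \frac{\sqrt M\,\bar z^k-z_M^k}{\sqrt{M-1}}\Big)$$

by a linear map that carries the standard Gaussian to the standard Gaussian. So $y'$ has relative entropy at most $K-\alpha_M$. Since $E|z_M^k|^2$ stays bounded, $y'$ converges in law to $y$. The claim follows from the lower semicontinuity of relative entropy.

Choose $M$ with $k\alpha_M\le1$. Then $E(\Delta)\le1$ and $E|\Delta|\le3$. Finally, $g_{t,1}=\nu_{t,1}$, so (2.1), applied to the successive conditional densities of $F$, gives $E(e^{-L_1})\le1$. Since $E(L_1)=\lambda-E(\Delta)/k\le\lambda$, we obtain

$$E|L_1-\lambda|\le2E(\lambda-L_1)^+\le2\lambda+2.\qquad■$$

Fix such an $M$. The $L_i$ have nearly the right mean, but they may fluctuate on the scale of $\lambda$. The next lemma removes the fluctuations by conditioning on them and averaging the resulting maps.

**Lemma 3** *Let $0<\delta\le1/3$. Take either*

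$$s=0,\qquad\theta=\lambda+1+\tfrac2\delta\big(7+\log(2\lambda+8)\big),$$

*or, if $k\ge2$,*

$$s=\lceil\delta k\rceil,\qquad\theta=\lambda+1+\tfrac2\delta\big(7+\log(4/\delta^2)\big).$$

*Then there are a set $G\subset\{1,\dots,k\}$ with $|G|>k-s-\delta k$ and a probability measure $\eta$ on $A$ whose marginals satisfy*

$$\eta_J\le4^ke^{\theta|J|}\mu^J\qquad\text{for all }J\subset G.\tag{2.2}$$

Proof: Order the $D=kMd$ scalar coordinates of $\mathbf z$ consistently with the order of the pieces. Let $I_i$ be the set of coordinates belonging to component $i$. For a triangular map $T=(T^1,\dots,T^k)$, define

$$C_i(T)=-\log F(T^i)-\sum_{l\in I_i}\log\partial T_l,$$

a function on $\Omega$. It has three properties.

(a) At almost every point, $C_i$ of a finite convex combination of maps is at most the same combination of their $C_i$. This holds because $-\log F$ and $-\log$ are convex.

(b) $C_i(T^\rho)=L_i^\rho(T^\rho)$ almost everywhere, by Lemma 1(ii).

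(c) For every set $J$ of components and every Borel set $B\subset(\mathbb R^d)^J$,

$$\int_\Omega 1_{\{(\bar T^i)_{i\in J}\in B\}}\exp\Big(-\sum_{i\in J}C_i(T)\Big)d\omega\le\mu^J(B).$$

To see this, fix all $\omega_l$ outside $\bigcup_{i\in J}I_i$. Then $(T^i)_{i\in J}$ is a triangular function of the remaining coordinates, and Lemma 1(i) applies.

*Conditioning.* Round each $L_i$ to the nearest integer, and truncate at levels so large that the result $c_i$ satisfies $E|L_i-c_i|\le1$. Use the same rule for every $i$. The vector $c=(c_1,\dots,c_k)$ is exchangeable and takes finitely many values. Let $\bar c$ be the average of its entries, and put $\sigma=E|c_1-\bar c|$. By Lemma 2,

$$E(\bar c)\le\lambda+1,\qquad E|\bar c-\lambda|\le4,\qquad\sigma\le2\lambda+7.\tag{2.3}$$

In particular $E|c_1-\lambda|\le\sigma+4$. Comparing the law of $c_1$ with the distribution on the integers proportional to $e^{-|j-\lambda|/(\sigma+4)}$ bounds its Shannon entropy:

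$$H(c_1)\le1+\log(2\sigma+10).$$

For each value $c$ of probability $p_c>0$, let $\rho^c$ be $\nu$ conditioned on that value. Write $L^c_i$ for $L_i^{\rho^c}$ and $T^c$ for $T^{\rho^c}$. By (2.1), the differences $e_i=L_i^c-L_i$ satisfy $E_{\rho^c}(e^{-e_i})\le1$. Moreover $\sum_ie_i=\Delta+\log(1/p_c)$ almost surely under $\rho^c$. Therefore

$$\sum_iE_{\rho^c}(L^c_i-c_i)^+\le\kappa(c),$$

where

$$\kappa(c)=E_{\rho^c}\Big(\Delta+\sum_i|L_i-c_i|\Big)+\log\frac1{p_c}+k.$$

Both $p_c$ and $\kappa(c)$ are unchanged when the entries of $c$ are permuted. Since $H(c)\le kH(c_1)$,

$$\sum_cp_c\kappa(c)\le1+2k+kH(c_1)\le k\Lambda,\qquad\text{where }\Lambda=7+\log(1+\sigma).\tag{2.4}$$

*Averaging.* Draw $c$ from $p$. Move its $s$ largest entries to the first $s$ places, and put the others in uniformly random order. Let $p'$ be the law of the result. Then (2.4) also holds for $p'$. For each $i>s$, the mean of $c_i$ under $p'$ is the same number $\beta$, namely the expected average of the $k-s$ smallest entries.

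Note that $s\le k/2$. If $k$ numbers have sum zero and their positive parts have sum $P$, then the $s$ largest have sum at least $sP/k$. This is clear if at least $s$ of the numbers are positive. Otherwise the $k-s$ smallest have sum at most $-(k-s)P/k\le -sP/k$. Applying this to the numbers $c_i-\bar c$ gives

$$\beta\le\lambda+1-\frac{s\sigma}{2k}.\tag{2.5}$$

Now let $T=\sum_cp'_cT^c$. This map is triangular, and it takes values in $\hat A$ almost everywhere because $\hat A$ is convex. By (a) and (b), for $i>s$,

$$C_i(T)\le\beta+R_i,\qquad\text{where }R_i=\sum_cp'_c\,\big(L_i^c(T^c)-c_i\big)^+.$$

By (2.4), $\int_\Omega\sum_iR_i\le k\Lambda$. So $\sum_iR_i\le2k\Lambda$ on a set of measure at least $1/2$, and on that set fewer than $\delta k$ of the $R_i$ exceed $2\Lambda/\delta$. There are at most $2^k$ possible sets of such indices. Hence there are a fixed set $G$ with $|G|>k-s-\delta k$, and a set $\Omega_0$ of measure at least $4^{-k}$, on which

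$$C_i(T)\le\beta+2\Lambda/\delta\qquad\text{for all }i\in G.$$

This bound is at most $\theta$. When $s=0$, use (2.3) and (2.5). When $s=\lceil\delta k\rceil$, use (2.5) and the inequality

$$\log(1+\sigma)\le\log(4/\delta^2)+\delta^2\sigma/4;$$

the terms in $\sigma$ then cancel.

Let $\eta$ be the law of $(\bar T^1,\dots,\bar T^k)$ conditioned on $\Omega_0$. Property (c) gives (2.2). ■

Say that a sample *meets $A$ with defect less than $h$* if some point of $A$ has more than $k-h$ of its components equal to distinct members of the sample. Projections of $A$ are convex, so this event is measurable.

**Lemma 4** *In the setting of Lemma 3, let $N\ge e^\theta128^{1/\delta}$ be an integer. With probability at least $1/2$, a sample of $kN$ independent points from $\mu$ meets $A$ with defect less than $s+2\delta k$.*

Proof: Arrange $|G|N$ of the points in an array $Y=(Y_{i,l})$, with $i\in G$ and $l\le N$. For $\tau\in\{1,\dots,N\}^G$, put $Y_\tau=(Y_{i,\tau_i})_{i\in G}$. Let $w=d\eta_G/d\mu^G$, chosen to vanish outside the projection of $A$, and let

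$$Z(Y)=N^{-|G|}\sum_\tau w(Y_\tau).$$

Independently of $Y$, choose a uniform $\tau^*$ and a point $y$ from $\eta_G$. Form $Y^*$ by replacing $Y_{\tau^*}$ with $y$. The law of $Y^*$ has density $Z$ with respect to that of $Y$, so

$$P(Z(Y^*)\le1/4)\le1/4.$$

Let $Z'$ be the part of $Z(Y^*)$ that comes from those $\tau$ agreeing with $\tau^*$ in at least $\delta k$ places. The fraction of $\tau$ that agree with $\tau^*$ exactly on $J$ is at most $N^{-|J|}$. For such a $\tau$, the conditional mean of $w(Y^*_\tau)$ given $y$ is $(d\eta_J/d\mu^J)(y_J)$. Thus (2.2) gives

$$E(Z')\le\sum_{|J|\ge\delta k}4^k(e^\theta/N)^{|J|}\le8^k128^{-k}\le\tfrac1{16}.$$

With probability at least $1/2$, therefore, $Z(Y^*)>1/4>Z'$. In that event some $\tau$ has $w(Y_\tau^*)>0$ and agrees with $\tau^*$ in fewer than $\delta k$ places. Then $Y^*_\tau$ extends to a point of $A$, and more than $|G|-\delta k$ of its components belong to the original sample. ■

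The expected number of $k$-subsets of an $n$-point sample that lie in $A$ is at most $(en/ke^\lambda)^k$. So about $ke^\lambda$ points are needed to meet $A$. The following theorem says that, if a small defect is allowed, a constant multiple of this number suffices.

**Theorem 1** *There is an absolute constant $c_0$ with the following property. Let $\mu$ be log-concave, in any dimension, and let $A$ be a permutation-invariant convex set of $k$-tuples with $\mu^k(A)=e^{-k\lambda}$. Let $0<\varepsilon\le1$, and let $r\ge1$ be an integer. With probability at least $1-2^{-r}$, a sample of $n$ independent points from $\mu$ meets $A$*

*(i) with defect less than $\varepsilon k+1$, if $n\ge rke^\lambda(2/\varepsilon)^{c_0/\varepsilon}$;*

*(ii) with defect less than $\varepsilon k$, if $n\ge rke^\lambda(\lambda+2)^{c_0/\varepsilon}$.*

Proof: Restrict to the affine hull of the support of $\mu$, so that $\mu$ has a density. (A point mass is a trivial case, as is (i) for $k=1$.) Put $\delta=\varepsilon/3$. Apply Lemma 4 to $r$ disjoint subsamples, with $s=\lceil\delta k\rceil$ for (i) and $s=0$ for (ii). For a suitable $c_0$, the number $\lceil e^\theta128^{1/\delta}\rceil$ is at most $e^\lambda(2/\varepsilon)^{c_0/\varepsilon}$ in the first case and $e^\lambda(\lambda+2)^{c_0/\varepsilon}$ in the second. ■

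We can now return to the knapsack.

**Theorem 2** *For each $0<\varepsilon<1$ there is a constant $C$, depending only on $\varepsilon$, such that the following hold for every $m\le\infty$, every distribution satisfying (A1), and all positive integers $n$ and $r$.*

*(i) $P\big(V_n>v(rn)\big)\le1/(r-1)$, if $r\ge2$.*

*(ii) $P\big(V_N\ge(1-\varepsilon)v(n)-1\big)\ge1-2^{-r}$, if $N\ge Crn$.*

*(iii) $P\big(V_N\ge(1-\varepsilon)v(n)\big)\ge1-2^{-r}$, if $N\ge rn(5+\log n)^C$.*

Case (ii) at the start of this section shows that the $-1$ in (ii) cannot be removed, and that some power of $\log n$ is needed in (iii).

Proof: If $b>v(rn)$, then

$$P(V_n\ge b)\le\sum_{k=1}^n\binom nkq(k,b)\le\sum_{k=1}^nr^{-k}\binom{rn}kq(k,b)\le\frac1{r-1}.$$

This proves (i).

For (ii) and (iii) we may assume that $m$ is finite. Indeed, keeping only the first $m'$ constraints can only increase $v(n)$, and the resulting optimal values decrease to $V_N$ as $m'\to\infty$.

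Let $\mu$ be the law of the vector $\xi$ in (A1). We work on the relative interior of its support, where $w_i\ge0$ and $0\le x\le1$. We may assume $b=v(n)>0$. Choose $k$ with $\binom nkq(k,b)\ge1$, so that $q(k,b)\ge(k/en)^k$.

Let $Q$ be $\mu^k$ conditioned on the event that the $k$ objects fit and have total value at least $b$. This event is convex and permutation-invariant, so $Q$ is log-concave and exchangeable. Put $X_j=x(\xi_j)$ and $a=E_Q(X_1)\ge b/k$.

We first truncate the values, so that discarding a few objects does little harm. Let $Y\ge0$ have mean $\bar y>0$, and suppose that $S(t)=P(Y\ge t)$ is log-concave. Since $P(S(Y)\le u)\le u$, Jensen's inequality gives

$$\log S(\bar y)\ge E\log S(Y)\ge-1.$$

Also $S(0)=1$ and $S(2\bar y)\le1/2$, so $S(t)\le2^{-t/(2\bar y)}$ for $t\ge2\bar y$.

Apply the first fact to $\sum_jX_j$ and the second to $X_1$. With $h=2a\log_2(36/\varepsilon)$, we get

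$$Q\Big(\sum_jX_j\ge ka\Big)\ge\frac1e,\qquad E_Q(X_1-h)^+\le\frac{\varepsilon a}{12}.$$

Let $A$ be the set of $k$-tuples that fit and satisfy

$$\sum_j\min(X_j,h)\ge(1-\varepsilon/2)ka.$$

This set is convex and permutation-invariant. By Markov's inequality, $Q(A)\ge1/e-1/6>1/5$. Thus $\mu^k(A)=e^{-k\lambda}$, where

$$ke^\lambda\le14n\qquad\text{and}\qquad\lambda+2\le5+\log n.$$

Apply Theorem 1 with $\varepsilon'=\varepsilon a/(2h)$, a number that depends only on $\varepsilon$. Given a point of $A$ that the sample meets, discard the components that are not supplied by the sample. The remaining objects fit, because weights are nonnegative. Each discarded component has truncated value at most $\min(h,1)$.

If the defect is less than $\varepsilon'k$, the remaining value is at least

$$(1-\varepsilon/2)ka-\varepsilon'kh=(1-\varepsilon)ka\ge(1-\varepsilon)v(n).$$

If the defect is less than $\varepsilon'k+1$, we lose at most 1 more. Parts (ii) and (iii) now follow from parts (i) and (ii) of Theorem 1. ■

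**Corollary** *Assume (A1).*

*(i) There is an absolute constant $C_0$ such that, for all $n$ and $m$,*

$$\frac{v(n)-2}{C_0}\le E(V_n)\le6v(n)+5.$$

*(ii) Fix the distribution. If either $v(n)$ or $E(V_n)$ tends to infinity and is slowly varying, then $V_n\sim v(n)$.*

Proof: Subsets of a set that fits also fit, so $E(V_n)$ is subadditive in $n$. Deleting object $j$ lowers the optimum by at most $X_j\delta_j$, where $\delta$ is an optimal solution. The Efron–Stein inequality therefore gives

$$\operatorname{Var}(V_n)\le E(V_n).\tag{2.6}$$

The lower bound in (i) follows from subadditivity and Theorem 2(ii), with $\varepsilon=1/2$ and $r=1$.

For the upper bound, let $n'=\lfloor n/3\rfloor$. By Theorem 2(i), $V_{n'}\le v(n)$ with probability at least $1/2$. A mean and a median differ by at most one standard deviation, so (2.6) gives $E(V_{n'})\le v(n)+\sqrt{E(V_{n'})}$. Hence $E(V_{n'})\le2v(n)+1$, and $E(V_n)\le3E(V_{n'})+2\le6v(n)+5$.

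In (ii), both sequences tend to infinity by (i), and $V_n\sim E(V_n)$ by (2.6). For each $\varepsilon$, Theorem 2 then gives

$$E(V_n)\le(1+o(1))\,v(3n),\qquad(1-\varepsilon)v(n)\le(1+o(1))\,E(V_{\lceil C\rceil n}).$$

Both sequences are nondecreasing, so slow variation of either one implies $E(V_n)/v(n)\to1$. ■

## 3 EXAMPLES

**Example 1** (Frieze and Clarke, 1984). Let $m=1$, with $W$ and $X$ independent and uniform on $(0,1)$. Then $q(k,k/2)=1/(2\,k!)$, and Stirling's formula gives

$$v(n)\ge(e/2-o(1))\sqrt n.$$

The true value is $V_n\sim\sqrt{2n/3}$. The order is right, as the Corollary requires, but the constant is not. So slow variation cannot be dropped from part (ii) of the Corollary. When the growth is a power of $n$, our results give only its order.

The next example has one fixed joint distribution, as in Mamer and Schilling's theorem, but the linear relaxation gives the wrong constant.

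**Example 2.** Fix $\beta>1$. Let $X=1$ and

$$W_i=\frac{Y_i}{\beta\log i},\qquad i=2,3,\dots,$$

where the $Y_i$ are independent standard exponentials. If $\Gamma$ is a sum of $k$ standard exponentials, then

$$-\log q(k,k)=-\sum_{i\ge2}\log P(\Gamma\le\beta\log i).$$

Put $\gamma=\beta/(\beta-1)$. The sum $\sum_{i\ge2}P(\Gamma>\beta\log i)$ differs by at most 2 from $E(e^{\Gamma/\beta})=\gamma^k$. Hence $-\log q(k,k)\ge\gamma^k-2$.

In the other direction, the terms with $\beta\log i\ge k$ have $P(\Gamma\le\beta\log i)\ge1/2$, and so contribute $O(\gamma^k)$. There are at most $e^{k/\beta}$ other terms, each $O(k\log k)$, and $e^{1/\beta}<\gamma$. Thus $-\log q(k,k)$ has order $\gamma^k$. It follows that $v(n)$ is asymptotic to $\log\log n/\log\gamma$, and the Corollary gives

$$V_n\sim\frac{\log\log n}{\log(\beta/(\beta-1))}.$$

To compare this with (1.3), let $B$ be the event that $W_i\le1/k$ for every $i$ with $\beta\log i<k$. Then $-\log P(B)=O(e^{k/\beta}\log k)$. If $nP(B)\ge k$, the function $\psi=k1_B/(nP(B))$ is feasible and has value $k$. Hence

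$$\Phi_n\ge(\beta-o(1))\log\log n.$$

The relaxation is too large by a factor of at least $\beta\log(\beta/(\beta-1))$. This factor exceeds 1, and it is unbounded as $\beta\downarrow1$.

Since Theorem 2 is uniform, the distribution may also change with $n$. In the last example it does, and the constraints are strongly dependent.

**Example 3.** Let $\xi$ be standard Gaussian in $\mathbb R^d$, and let $X=1$. For each $u$ in a countable dense set of unit vectors, take the weight $W_u=\langle u,\xi\rangle^2$. Then (A1) holds, and $V_n$ is the largest number of vectors in the sample for which

$$\sum_j\xi_j\xi_j^{\mathsf T}\preceq I.$$

Let $d\to\infty$, and suppose that $\frac2d\log n-\log d\to a$, where $a>-1$.

The set of $d\times k$ matrices $Z$ of operator norm at most 1 has volume

$$\prod_{l=0}^{k-1}\frac{\pi^{d/2}\,\Gamma(1+l/2)}{\Gamma(1+(l+d)/2)}.$$

This classical formula follows by integrating $\det(I-ZZ^{\mathsf T})^p$ one column at a time, since each column raises $p$ by $1/2$. On this set the Gaussian density is within a factor $e^{k/2}$ of $(2\pi)^{-dk/2}$. If $k/d\to\kappa>0$, Stirling's formula therefore gives

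$$-\frac1k\log q(k,k)=\frac d2\big(\log d+h(\kappa)+o(1)\big),$$

where

$$h(\kappa)=\frac1\kappa\int_0^\kappa\!\!\int_0^1\log(x+y)\,dx\,dy=\frac{(1+\kappa)^2\log(1+\kappa)-\kappa^2\log\kappa}{2\kappa}-\frac32.$$

The function $h$ increases continuously from $-1$ to $\infty$.

If $h(\kappa)>a$, then $\binom nkq(k,k)\to0$, so with high probability no $k$ vectors fit. If $h(\kappa)<a$, then $v(\lfloor n/d\rfloor)\ge k$ for large $d$, and Theorem 2(ii) applies with $r\to\infty$. Thus

$$V_n\sim h^{-1}(a)\,d.$$

In (1.3), take $\psi$ to be a multiple of the indicator of the ball $|\xi|^2\le d/k$. This ball has probability $(e/k)^{d/2}e^{o(d)}$ when $k$ is of order $d$, and rotational symmetry gives

$$\Phi_n\ge(e^{a+1}-o(1))\,d.$$

As $a\downarrow-1$, this lower bound approaches $d$, whereas the true coefficient $h^{-1}(a)$ tends to 0.

## References

Altschuler, D.J., R. Ascoli and W. Perkins, "Satisfiability and Freezing in Random Integer Programs," arXiv:2610.14085, 2026.

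Alweiss, R., S. Lovett, K. Wu and J. Zhang, "Improved Bounds for the Sunflower Lemma," *Annals of Mathematics*, **194**, 795–815, 2021.

Aubin, B., W. Perkins and L. Zdeborová, "Storage Capacity in Symmetric Binary Perceptrons," *Journal of Physics A*, **52**, 294003, 2019.

Bogachev, V.I., A.V. Kolesnikov and K.V. Medvedev, "Triangular Transformations of Measures," *Sbornik: Mathematics*, **196**, 309–335, 2005.

Frankston, K., J. Kahn, B. Narayanan and J. Park, "Thresholds versus Fractional Expectation-Thresholds," *Annals of Mathematics*, **194**, 475–495, 2021.

Frieze, A.M. and M.R.B. Clarke, "Approximation Algorithms for the m-dimensional 0–1 Knapsack Problem: Worst Case and Probabilistic Analyses," *European Journal of Operational Research*, **15**, 100–109, 1984.

Knothe, H., "Contributions to the Theory of Convex Bodies," *Michigan Mathematical Journal*, **4**, 39–52, 1957.

Lehec, J., "Representation Formula for the Entropy and Functional Inequalities," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **49**, 885–899, 2013.

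Mamer, J.W. and K.E. Schilling, "On the Growth of Random Knapsacks," Working Paper No. 355, Western Management Science Institute, UCLA, 1988.

McCann, R.J., "A Convexity Principle for Interacting Gases," *Advances in Mathematics*, **128**, 153–179, 1997.

Meanti, M., A.H.G. Rinnooy Kan, L. Stougie and C. Vercellis, "A Probabilistic Analysis of the Multiknapsack Value Function," *Mathematical Programming*, **46**, 237–247, 1990.

Mossel, E., J. Niles-Weed, N. Sun and I. Zadik, "A Second Moment Proof of the Spread Lemma," arXiv:2209.11347, 2022.

Park, J. and H.T. Pham, "On a Conjecture of Talagrand on Selector Processes and a Consequence on Positive Empirical Processes," *Annals of Mathematics*, **199**, 1293–1321, 2024.

Prékopa, A., "On Logarithmic Concave Measures and Functions," *Acta Scientiarum Mathematicarum (Szeged)*, **34**, 335–343, 1973.

Schilling, K.E., "The Growth of m-constraint Random Knapsacks," *European Journal of Operational Research*, **46**, 109–112, 1990.

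Schilling, K.E., "Random Knapsacks with Many Constraints," *Discrete Applied Mathematics*, **48**, 163–174, 1994.
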